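# A PRIMAL APPROACH TO INDEPENDENT MATCHINGS WITH BUDGETS AND DEMANDS

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider independent matchings in a graph, bipartite or not, whose vertices carry an arbitrary matroid given by an independence oracle. Suppose that some independent matching satisfies a fixed number of nonnegative linear budgets, nonnegative linear demands and monotone submodular demands. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm of primal type then finds one which respects all budgets exactly, attains the fraction $1-\varepsilon$ of each linear demand, and attains the fraction $1/2-\varepsilon$ of each submodular demand. In particular, weighted matroid matching with a fixed number of budgets has a polynomial-time approximation scheme. The number $d$ of conditions need not be fixed if each edge contributes at most a fraction $c\,\varepsilon^4/\log 2d$ to each condition, where $c>0$ is an absolute constant.

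## 1. Introduction

S. Fujishige [6] treated the independent assignment problem by a primal method. In a bipartite graph with a matroid on each side, he characterized the optimal independent matchings of a given cardinality by the absence of negative cycles. He then improved a non-optimal matching along a negative cycle with the fewest arcs. We shall show that improvement by small exchanges still works, approximately, when the graph is not bipartite and several criteria must be met at once.

Without bipartiteness we have the matroid matching problem, whose exact solution requires exponentially many oracle calls [9,13]. J. Lee, M. Sviridenko and J. Vondrák [12] gave a polynomial-time approximation scheme for unit weights, and J. A. Soto [17] gave one for general weights and strongly base orderable matroids. M. Hajiaghayi and D. Mittal [8] have recently obtained a scheme for general weights and arbitrary matroids. These results concern a single linear objective without side constraints.

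Side constraints have been studied mainly for graph matching and for matroid intersection. Approximation schemes for both, with one budget, are given in [1]. For any fixed number of budgets, C. Chekuri, J. Vondrák and R. Zenklusen [4] gave randomized schemes for both, and a deterministic scheme for graph matching is given in [7].

For a monotone submodular objective and two matroids, the ratio $1/2-\varepsilon$ was obtained in [11]. It was extended in [3] to allow one approximately satisfied demand on the cardinality. When budgets are added, the guarantees known to us [5,16] are below $1/2$. That of [16], for two matroids and one budget, is $(1-e^{-3})/3\approx0.317$.

We shall prove the following results for arbitrary graphs and arbitrary oracle matroids. All linear criteria are nonnegative, and $\varepsilon>0$ is fixed.

(a) With a fixed number of budgets, a linear objective can be maximized within the ratio $1-\varepsilon$, and a monotone submodular objective within $1/2-\varepsilon$, in deterministic polynomial time. A fixed number of jointly attainable demands can be met simultaneously within the same ratios (Theorem 6.2 and Corollary 6.3).

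(b) The simultaneous guarantee holds for any number $d$ of budgets and demands, provided that each edge contributes at most a fraction $c\,\varepsilon^4/\log2d$ to each. Here it suffices that a random independent matching meets the conditions in expectation (Theorem 6.1).

(c) Every convex combination of independent matchings, scaled by $1-\varepsilon$, is the mean of a random independent matching which obeys Chernoff-type bounds for all linear functions with coefficients in $[0,1]$ (Theorem 5.2). This is an existence statement.

We know of no earlier approximation scheme for matroid matching in arbitrary matroids with even one general budget. The submodular part of (a) improves the guarantees of [5,16] already for Fujishige's bipartite model.

The common basis is Theorem 5.1, which decomposes the difference of two independent matchings, with a small loss, into feasible exchanges of bounded size. For two matroids such decompositions were found in [4,11] by cutting cycles of the auxiliary graph. That construction does not apply to general matroid matching, and we use a parametric walk on an auxiliary polytope in its place.

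## 2. Definitions and Preliminary Lemmas

For the elementary theory of matroids and polytopes we refer to [14,18]. The incidence vector of a set $X$ is denoted by $\chi_X$. A function of the form $u(X)=\sum_{h\in X}u(h)$ is called *linear*.

Let $\mathcal X$ be a family of subsets of a finite set. Two distinct members are *adjacent in* $\mathcal X$ if they are the only maximizers over $\mathcal X$ of some linear function. Equivalently, their incidence vectors span an edge of $\operatorname{conv}\{\chi_X\mid X\in\mathcal X\}$.

The three lemmas of this section are standard.

**Lemma 2.1 :** If $I$ and $J$ are adjacent in the family of independent sets of a matroid, then $|I\triangle J|\le2$.

(Proof) Let $I,J$ be the only maximizers of $u$, with $|I|\le|J|$. If $|I|<|J|$, there is $h\in J-I$ such that $I+h$ and $J-h$ are independent. If $|I|=|J|$, symmetric exchange [2] in a truncation of the matroid gives $h\in J-I$ and $h'\in I-J$ such that $I+h-h'$ and $J-h+h'$ are independent. In either case the two new sets have total value $u(I)+u(J)$, so both are maximizers. The first differs from $I$ and hence equals $J$. Q.E.D.

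**Lemma 2.2** (see [18]) **:**

(i) If $X\in\mathcal X$ does not maximize a linear function $u$, then $u(Y)>u(X)$ for some $Y$ adjacent to $X$.

(ii) If $\mathcal Y$ is the family of maximizers of a linear function over $\mathcal X$, then sets adjacent in $\mathcal Y$ are adjacent in $\mathcal X$.

The next lemma describes the path of the parametric simplex method.

**Lemma 2.3 :** Let $u,v$ be linear. Suppose that $X_0$ maximizes $u$ over $\mathcal X$ and that $S$ is the unique maximizer of $u+v$. Then there is a sequence $X_0,X_1,\dots,X_q=S$ in which consecutive sets are adjacent, $v$ strictly increases, and each $X_i$ maximizes $u+\theta_iv$ for some $\theta_i\in[0,1]$.

(Proof) Suppose that $X_i\ne S$ has been reached. Take the largest $\theta\in[0,1]$ for which $X_i$ maximizes $u+\theta v$. Then $\theta<1$, so some maximizer of $u+\theta v$ has a larger value of $v$ than $X_i$. By Lemma 2.2, one such maximizer is adjacent to $X_i$, and we take it as $X_{i+1}$. Since $v$ increases, the process terminates, necessarily at $S$. Q.E.D.

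## 3. Formulation of the Problem

Let $G(V,E)$ be an undirected graph without loops or isolated vertices, and put $n=|V|$ and $m=|E|$. Let $M$ be a matroid on $V$. An *independent matching* is a set $B$ of pairwise disjoint edges whose set $\partial B$ of end-vertices is independent in $M$. If $G$ is bipartite and $M$ is the direct sum of matroids on its two sides, this is the notion used in [6].

A *criterion* is a function $f:2^E\to\mathbb Q_{\ge0}$ with $f(\emptyset)=0$, together with a requirement on its value. We normalize the right-hand sides to $1$ and admit the following three kinds.

| Kind | Function $f$ | Requirement | Relaxed requirement |
|---|---|---|---|
| budget | linear | $f(B)\le1$ | $f(B)\le1$ |
| linear demand | linear | $f(B)\ge1$ | $f(B)\ge1-\varepsilon$ |
| submodular demand | monotone submodular | $f(B)\ge1$ | $f(B)\ge\frac12-\varepsilon$ |

We are given at most $d$ criteria $f_j$, where $d\ge1$, and a rational $\varepsilon\in(0,1/2)$. An independent matching is a *solution* if it meets all the requirements, and an *$\varepsilon$-solution* if it meets all the relaxed requirements. The problem is to find an $\varepsilon$-solution whenever a solution exists.

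The matroid is given by an independence oracle and the submodular functions by value oracles. Bounds on running time count an oracle call as one operation and omit a factor polynomial in the length of the numbers involved.

Let $B$ be an independent matching. An *exchange for* $B$ is a pair $(R,Q)$ with $R\subseteq B$ and $Q\subseteq E-(B-R)$ such that $(B-R)\cup Q$ is an independent matching. An edge may belong to both $R$ and $Q$. The pair is a *$k$-exchange* if $|R|+|Q|\le k$.

## 4. Auxiliary Family associated with Two Independent Matchings

Fix independent matchings $B$ and $C$. Let $P$ be their disjoint union, so that a common edge occurs twice in $P$. Divide each member of $P$ into two *half-edges*, one at each end. We call these two half-edges *mates*, and we identify a member of $P$ with its pair of half-edges. Let $H$ be the set of all half-edges and $H_B$ the set of those coming from $B$.

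Call a subset of $H$ independent if its elements lie at distinct vertices which form an independent set of $M$. This defines a matroid on $H$, obtained from $M$ by restriction and parallel extension. The *auxiliary family* is

$$\mathcal D=\{X\subseteq H\mid H_B\triangle X\text{ is independent}\}.\tag{4.1}$$

It contains $\emptyset$ and $H$. A set *splits* a pair if it contains exactly one of the two mates. For $\Pi\subseteq P$, let $\mathcal D(\Pi)$ consist of the members of $\mathcal D$ which split no pair of $\Pi$.

The following lemma is a polyhedral relative of the aggregation theorem of Y. Kobayashi, K. Murota and K. Tanaka [10], on which the scheme of [8] rests. We give a direct proof.

**Lemma 4.1 :** Sets adjacent in $\mathcal D(\Pi)$ differ in at most two half-edges outside the pairs of $\Pi$.

(Proof) We use induction on $|\Pi|$. The case $\Pi=\emptyset$ is Lemma 2.1, since $X\mapsto H_B\triangle X$ acts on incidence vectors as an affine isomorphism.

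Let $\Pi=\Pi'+p$ with $p=\{h,h'\}$, and let $T$ be the set of half-edges outside the pairs of $\Pi$. Let $X,Y$ be the only maximizers of $u$ over $\mathcal D(\Pi)$.

Suppose that $X\cap p=Y\cap p$. Large rewards or penalties on $h$ and $h'$ force every maximizer over $\mathcal D(\Pi')$ to have this intersection with $p$, and hence to lie in $\mathcal D(\Pi)$. Thus $X,Y$ are adjacent in $\mathcal D(\Pi')$, and the induction hypothesis applies. It also applies directly if $\mathcal D(\Pi')=\mathcal D(\Pi)$.

In the remaining case we may assume that $X\cap p=\emptyset$, that $p\subseteq Y$, and that some member of $\mathcal D(\Pi')$ meets $p$ in $\{h\}$. Let $\mathcal D_0,\mathcal D_1,\mathcal D_2$ consist of the members of $\mathcal D(\Pi')$ which meet $p$ in $\emptyset$, $\{h\}$, $p$, respectively. Then $X$ is the unique maximizer of $u$ over $\mathcal D_0$, and $Y$ is the unique maximizer over $\mathcal D_2$. After a small generic perturbation of $u$ these facts persist, and $\mathcal D_1$ also has a unique maximizer $W$. Changing $u(h)$ or $u(h')$ does not alter these three maximizers.

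Adjust $u(h)$ so that $X$ and $W$ have equal values, and then put a large penalty on $h'$. This shows that $X,W$ are adjacent in $\mathcal D(\Pi')$. Alternatively, adjust $u(h')$ so that $W$ and $Y$ have equal values, and then put a large reward on $h$. This shows that $W,Y$ are adjacent in $\mathcal D(\Pi')$.

By induction, $X\triangle W$ and $W\triangle Y$ each have at most two elements in $T\cup p$. The former contains $h$ and the latter contains $h'$. Each therefore has at most one element in $T$, and $|(X\triangle Y)\cap T|\le2$. Q.E.D.

Now let $w:P\to\mathbb R_{\ge0}$ be given. For a half-edge $h$ of $p\in P$, put $c(h)=w(p)/2$. Put $\omega(h)=-c(h)$ if $h\in H_B$, and $\omega(h)=c(h)$ otherwise. Let $U(X)$ be the set of elements of $X$ whose mates are not in $X$, and define the *gain*

$$g(X)=\omega(X)-c(U(X)).\tag{4.2}$$

For $X\in\mathcal D$, let $R$ consist of the edges of $B$ with at least one half in $X$, and let $Q$ consist of the edges of $C$ with both halves in $X$. All half-edges of $B-R$ and of $Q$ lie in the independent set $H_B\triangle X$. Hence $(R,Q)$ is an exchange for $B$, and

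$$|R|+|Q|\le|X|,\qquad g(X)=w(Q)-w(R).\tag{4.3}$$

For real $x\ge0$ define

$$\rho(x)=\min\{r\ge0\mid g(X)\le r\,c(X)\text{ for all }X\in\mathcal D\text{ with }|X|\le x\}.\tag{4.4}$$

This is well defined because $g(X)\le c(X)$, and it is nondecreasing in $x$. We next show that it grows slowly.

**Lemma 4.2 :** Let $s\ge64$ be an integer with $\rho(s)>\rho(s-1)$. Then

$$\rho(s)\le\rho(s-\sqrt s)+\frac{32}{s}\qquad\text{or}\qquad\rho(s)\le\rho(s/2)+\frac{26}{\sqrt s}.\tag{4.5}$$

(Proof) Put $\rho_1=\rho(s)$, $\rho_0=\rho(s-\sqrt s)$ and $\Delta=\rho_1-\rho_0$. We assume $\Delta>32/s$ and prove the second inequality. Since $\rho(s)>\rho(s-1)$, there is $S\in\mathcal D$ with

$$|S|=s,\qquad c(S)>0,\qquad g(S)=\rho_1c(S).$$

(I) *Releasing the lightest pairs.* List $S$ in nondecreasing order of $c$, placing mates consecutively when both are in $S$. Let $T$ be the shortest initial segment which has at least $\sqrt s+2$ elements and separates no two mates of $S$. Put $t=|T|$ and $a=\max_{h\in T}c(h)$. Then

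$$\sqrt s+2\le t\le\sqrt s+4\le\tfrac32\sqrt s\le\tfrac s4,\qquad c(h)\ge a\quad(h\in S-T).\tag{4.6}$$

Let $\Pi$ be the set of pairs contained in $S-T$, and put

$$\mathcal X=\{X\in\mathcal D(\Pi)\mid X\subseteq S\}.$$

This family contains $\emptyset$ and $S$. Define the linear functions

$$\tau(X)=|X\cap T|,\qquad\ell(X)=\omega(X)-c(X\cap U(S)).$$

The members of $\mathcal X$ are the maximizers of $-|X-S|$ over $\mathcal D(\Pi)$. By Lemmas 2.2(ii) and 4.1,

$$|\tau(X)-\tau(Y)|\le2\quad\text{if }X,Y\text{ are adjacent in }\mathcal X.\tag{4.7}$$

Let $X\in\mathcal X$. We have $X\cap U(S)\subseteq U(X)$. Any other element of $U(X)$ belongs to a pair which lies in $S$ and is split by $X$. Such a pair lies in $T$, with one half in $X\cap T$ and the other in $T-X$. Therefore

$$0\le\ell(X)-g(X)\le a\min\{\tau(X),\,t-\tau(X)\}.\tag{4.8}$$

(II) *Two objectives.* Put

$$u=\ell-\rho_0c-a\tau,\qquad v=2a\tau-\Delta c.$$

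If $X$ is adjacent to $\emptyset$ in $\mathcal X$, then $|X|\le s-t+2\le s-\sqrt s$ by (4.6) and (4.7). By (4.8), $u(X)\le g(X)-\rho_0c(X)\le0$. Lemma 2.2(i) now shows that $\emptyset$ maximizes $u$ over $\mathcal X$.

In particular, $u(S)=\Delta c(S)-at\le0$, so $a>0$. Since $c(S)\ge3as/4$ by (4.6), we also obtain

$$\Delta\le\frac{4t}{3s}.\tag{4.9}$$

Next, $u+v=\ell-\rho_1c+a\tau$ takes the value $at$ at $S$. Let $X\in\mathcal X$ with $X\ne S$. If $c(X)>0$, then (4.8) gives

$$(u+v)(X)\le g(X)-\rho_1c(X)+at\le(\rho(s-1)-\rho_1)\,c(X)+at<at.$$

If $c(X)=0$, then $X$ omits an element of $T$ of weight $a$, and $(u+v)(X)=a\tau(X)<at$. Thus $S$ is the unique maximizer of $u+v$.

(III) *An intermediate set.* Take the sequence from $\emptyset$ to $S$ given by Lemma 2.3. Since $v$ increases along it, (4.7) yields

$$c(X_{i+1})-c(X_i)<\frac{4a}{\Delta}<\frac{as}{8}.$$

Let $X$ be the first term with $c(X)\ge as/8$. Then $c(X)<as/4$, so (4.6) gives $|X|\le t+s/4\le s/2$.

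The set $X$ maximizes $u+\theta v$ for some $\theta\in[0,1]$. Comparing it with $\emptyset$ and using (4.8), we find

$$0\le(u+\theta v)(X)\le\ell(X)-\rho_0c(X)+a\tau(X)\le(\rho(s/2)-\rho_0)\,c(X)+2at.$$

Hence $\rho_0\le\rho(s/2)+16t/s$. Together with (4.9) and (4.6), this gives

$$\rho_1\le\rho(s/2)+\frac{52\,t}{3s}\le\rho(s/2)+\frac{26}{\sqrt s}.$$

Q.E.D.

## 5. A Fundamental Theorem

The following theorem plays the part of the decomposition into cycles in the proof of [6, Theorem 5.1]. Each of its pieces is feasible by itself and has bounded size.

**Theorem 5.1 :** Let $0<\eta<1$, and let $k\ge(200/\eta)^2$ be an integer. For any independent matchings $B$ and $C$, there are $k$-exchanges $(R_i,Q_i)$ for $B$, with $Q_i\subseteq C$, and numbers $\lambda_i\ge0$ such that

$$\sum_i\lambda_i\chi_{R_i}=\chi_B,\qquad\sum_i\lambda_i\chi_{Q_i}=(1-\eta)\chi_C,\qquad\sum_i\lambda_i\le n.\tag{5.1}$$

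(Proof) Let $(R_i,Q_i)$ range over all $k$-exchanges for $B$ with $Q_i\subseteq C$.

(I) We first show that there is $\lambda\ge0$ with

$$\sum_i\lambda_i\chi_{R_i}\le\chi_B,\qquad\sum_i\lambda_i\chi_{Q_i}\ge(1-\eta)\chi_C.\tag{5.2}$$

Otherwise Farkas' lemma gives $w\ge0$ on the disjoint union $P$ of $B$ and $C$ such that

$$w(Q_i)\le w(R_i)\quad\text{for all }i,\qquad w(B)<(1-\eta)\,w(C).\tag{5.3}$$

Apply Section 4 to this $w$. By (4.3) and (5.3), $\rho(k)=0$. We claim that

$$\rho(x)\le64\left(\sqrt{2/k}-1/\sqrt x\right)\qquad(x\ge k/2).\tag{5.4}$$

This holds for $x<k+1$, where the left side is zero and the right side is nonnegative. We continue by induction on $\lfloor x\rfloor$. Since the right side is increasing, it suffices to treat an integer $x=s>k$ with $\rho(s)>\rho(s-1)$. We have

$$64\left(\frac1{\sqrt{s-\sqrt s}}-\frac1{\sqrt s}\right)\ge\frac{32}{s},\qquad64\left(\frac1{\sqrt{s/2}}-\frac1{\sqrt s}\right)\ge\frac{26}{\sqrt s},$$

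where the first inequality follows from the convexity of $x^{-1/2}$. Both $s-\sqrt s$ and $s/2$ lie in $[k/2,s)$. Either alternative of Lemma 4.2 therefore proves (5.4) for $s$.

It follows that $\rho(x)\le100/\sqrt k\le\eta/2$ for all $x$. Applying this to $H\in\mathcal D$, we get

$$w(C)-w(B)=g(H)\le\frac\eta2\,c(H)=\frac\eta2\,(w(B)+w(C)).$$

Thus $w(B)\ge\frac{1-\eta/2}{1+\eta/2}\,w(C)\ge(1-\eta)\,w(C)$, contrary to (5.3).

(II) We now turn (5.2) into equalities. If an edge $e\in C$ is covered too much, transfer weight from exchanges $(R,Q)$ with $e\in Q$ to the exchanges $(R,Q-e)$. If an edge $e\in B$ is covered too little, add weight to the exchange $(\{e\},\emptyset)$. Finally, discard $(\emptyset,\emptyset)$. Then

$$\sum_i\lambda_i\le\sum_i\lambda_i(|R_i|+|Q_i|)\le|B|+|C|\le n.$$

Q.E.D.

As a first consequence we extend the concentration theorem of [4], in an existential form and with a weaker dependence on $\eta$, to all matroid matchings.

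**Theorem 5.2 :** Let $\eta$ and $k$ be as in Theorem 5.1, and let $x$ be a convex combination of incidence vectors of independent matchings. There is a random independent matching $B$ with $\mathbb E\chi_B=(1-\eta)x$ which has the following property. For every $a:E\to[0,1]$ and $0<\theta\le1$, with $\mu=\mathbb E\,a(B)$,

$$\Pr\big[\,|a(B)-\mu|\ge\theta\mu\,\big]\le2\exp\left(-\frac{\theta^2\mu}{8k}\right).\tag{5.5}$$

(Proof) Write $x=\mathbb E\chi_C$ for a random independent matching $C$. For each independent matching $B$, average the weights of Theorem 5.1 over $C$. This gives (5.1) with $x$ in place of $\chi_C$. Consider the finite Markov chain which, in state $B$, performs the exchange $(R_i,Q_i)$ with probability $\lambda_i/n$ and otherwise stays at $B$.

Let $B$ be drawn from a stationary distribution. The expected change of any function in one step is then zero. Applied to $\chi_B$, this gives $\mathbb E\chi_B=(1-\eta)x$.

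Put $Z=a(B)$. In every state, $\sum_i\lambda_ia(Q_i)=\mu$ and $\sum_i\lambda_ia(R_i)=Z$. Let $\beta$ be real with $\xi=k|\beta|\le1/2$. Apply stationarity to $e^{\beta Z}$, and use $e^z-1\le z+z^2$ for $|z|\le1$. This yields

$$0\le\mathbb E\left[e^{\beta Z}\big(\beta(\mu-Z)+|\beta|\,\xi\,(\mu+Z)\big)\right].$$

For $\psi(\beta)=\ln\mathb{E}\,e^{\beta Z}$ this means

$$\psi'(\beta)\le\frac{1+\xi}{1-\xi}\mu\le(1+4\xi)\mu\quad(\beta>0),\qquad\psi'(\beta)\ge\frac{1-\xi}{1+\xi}\mu\ge(1-4\xi)\mu\quad(\beta<0).$$

Integration gives $\psi(\beta)\le\mu\beta+2k\mu\beta^2$ for $|\beta|\le1/(2k)$. Markov's inequality with $\beta=\pm\theta/(4k)$ proves (5.5). Q.E.D.

## 6. A Primal-Type Algorithm for Budgets and Demands

The algorithm applies the exponential potential of fractional packing and covering [15] directly to independent matchings. Put

$$k=\left\lceil(400/\varepsilon)^2\right\rceil,\qquad L=\lceil\ln8d\rceil,\qquad\beta=\frac{4L}{\varepsilon},\qquad\delta=\delta(\varepsilon,d)=\frac{\varepsilon^2}{32kL}.\tag{6.1}$$

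Define the *defect* of $B$ for the $j$-th criterion by

$$y_j(B)=\begin{cases}f_j(B)-(1-\varepsilon/4)&\text{for a budget,}\\(1-3\varepsilon/4)-f_j(B)&\text{for a linear demand,}\\(1/2-3\varepsilon/8)-f_j(B)&\text{for a submodular demand.}\end{cases}\tag{6.2}$$

If all its defects are at most $\varepsilon/4$, an independent matching is an $\varepsilon$-solution. The potential is

$$\Phi(B)=\sum_je^{\beta y_j(B)}.$$

### Algorithm for finding an $\varepsilon$-solution

- 1° Set $B\leftarrow\emptyset$.
- 2° If $y_j(B)\le\varepsilon/4$ for all $j$, return $B$. Otherwise, if step 3° has already been performed $\lceil2nd\beta\rceil$ times, report failure.
- 3° Among all $k$-exchanges $(R,Q)$ for $B$, choose one minimizing $\Phi((B-R)\cup Q)$, where $\Phi$ is evaluated with relative error at most $1/(8nd)$. Set $B\leftarrow(B-R)\cup Q$ and go to 2°.

**Theorem 6.1 :** Suppose that there are at most $d$ criteria and that $f_j(\{e\})\le\delta(\varepsilon,d)$ for every $j$ and every edge $e$. Suppose also that some random independent matching $C$ satisfies $\mathbb Ef_j(C)\le1$ for every budget and $\mathbb Ef_j(C)\ge1$ for every demand. Then the algorithm returns an $\varepsilon$-solution in time $d^{O(1)}(m+1)^{O(1/\varepsilon^2)}$.

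(Proof) Put $\eta=\varepsilon/2$ and $\xi=\beta k\delta=\varepsilon/8$. Let $B$ be the current matching at step 3°. Average the weights of Theorem 5.1 over $C$, and write $B_i=(B-R_i)\cup Q_i$.

(I) *One criterion.* Fix a criterion $f$ with defect $y$. Define $p_i$ and $q_i$ as follows.

| Kind | $p_i$ | $q_i$ |
|---|---|---|
| budget | $f(Q_i)$ | $f(R_i)$ |
| linear demand | $f(R_i)$ | $f(Q_i)$ |
| submodular demand | $f(B)-f(B-R_i)$ | $f(B\cup Q_i)-f(B)$ |

In each case,

$$0\le p_i,q_i\le k\delta,\qquad y(B_i)\le y(B)+p_i-q_i.$$

For a submodular demand, the last inequality holds because adding $Q_i$ to $B-R_i$ gains at least as much as adding it to $B$. The inequality $e^z-1\le z+z^2$ for $|z|\le1$ now gives

$$\sum_i\lambda_i\big(e^{\beta y(B_i)}-e^{\beta y(B)}\big)\le\beta e^{\beta y(B)}\,\Gamma,\qquad\Gamma=\sum_i\lambda_i\big((1+\xi)p_i-(1-\xi)q_i\big).\tag{6.3}$$

We claim that

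$$\Gamma\le-\kappa\,y(B)\quad\text{for some }\kappa\in[1/2,2].\tag{6.4}$$

For a budget, (5.1) gives

$$\Gamma\le(1+\xi)(1-\eta)-(1-\xi)f(B)\le-(1-\xi)\,y(B),$$

since $(1+\xi)(1-\eta)\le(1-\xi)(1-\varepsilon/4)$.

For a linear demand it gives

$$\Gamma\le(1+\xi)f(B)-(1-\xi)(1-\eta)\le-(1+\xi)\,y(B),$$

since $(1-\xi)(1-\eta)\ge(1+\xi)(1-3\varepsilon/4)$.

For a submodular demand we use the usual telescoping argument (cf. [11]), first with $C$ fixed. Insert the edges of $B$ one by one into the empty set, and let $z(e)$ be the increase of $f$ caused by $e$. Insert the edges of $C$ one by one into $B$, and let $z'(e)$ be the corresponding increase. Submodularity gives $p_i\le z(R_i)$ and $q_i\ge z'(Q_i)$. Applying (5.1) and averaging over $C$, we obtain

$$\sum_i\lambda_ip_i\le f(B),\qquad\sum_i\lambda_iq_i\ge(1-\eta)\big(\mathbb Ef(B\cup C)-f(B)\big)\ge(1-\eta)(1-f(B)).$$

Hence $\Gamma\le2f(B)-(1-\xi)(1-\eta)\le-2y(B)$. This proves (6.4).

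(II) *Decrease of the potential.* Let $y^*$ be the largest defect of $B$. Since $y^*>\varepsilon/4$, we have $\beta y^*>\ln8d>2$. By (6.3) and (6.4), the criterion with this defect contributes at most $-e^{\beta y^*}$ to $\sum_i\lambda_i(\Phi(B_i)-\Phi(B))$. Every other criterion contributes less than $1$, because $-ze^z\le1/e$ for all real $z$. Therefore

$$\sum_i\lambda_i\big(\Phi(B_i)-\Phi(B)\big)\le d-e^{\beta y^*}\le-\frac78e^{\beta y^*}\le-\frac{7}{8d}\Phi(B).$$

Put $\gamma=1/(8nd)$. As $\sum_i\lambda_i\le n$, some $i$ has $\Phi(B_i)\le(1-7\gamma)\Phi(B)$. Allowing for the evaluation error, step 3° multiplies $\Phi$ by at most

$$(1-7\gamma)\frac{1+\gamma}{1-\gamma}\le1-\frac1{2nd}.$$

Initially $\Phi\le de^\beta$. After $\lceil2nd\beta\rceil$ iterations we would have $\Phi\le d$, whereas a defect above $\varepsilon/4$ forces $\Phi>8d$. So the algorithm does not fail. Each iteration examines $(m+1)^{O(k)}$ pairs $(R,Q)$, and $n\le2m$. This gives the time bound. Q.E.D.

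For fixed $d$, the assumption on single edges can be removed by partial enumeration, as in [4].

**Theorem 6.2 :** Suppose that there are at most $d$ criteria and that a solution exists. Then an $\varepsilon$-solution can be found deterministically in time $(m+1)^{O(d^2\varepsilon^{-5}\log2d)}$.

(Proof) Put $\varepsilon'=\varepsilon/2$, $\delta'=\delta(\varepsilon',d)$ and $\sigma=\varepsilon'\delta'/d$. Enumerate the independent matchings $F$ which respect the budgets and have at most $d\lceil1/\sigma\rceil$ edges. For each of them, put

$$r_j=1-f_j(F)\ \text{ for a budget},\qquad r_j=1-\varepsilon'-f_j(F)\ \text{ for a demand}.$$

Call a budget *active* if $r_j>0$, and a demand *active* if $r_j\ge\varepsilon'$. Let $E_F$ consist of the edges $e\notin F$ such that $F+e$ is an independent matching and

$$f_j(\{e\})\le\delta'r_j\quad\text{for every budget},\tag{6.5}$$

$$f_j(F+e)-f_j(F)\le\sigma\quad\text{for every active demand}.\tag{6.6}$$

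Form a residual problem with edge set $E_F$ and matroid $M/\partial F$. Its criteria are the functions

$$X\mapsto\frac{f_j(F\cup X)-f_j(F)}{r_j}$$

for the active $j$. Each is at most $\delta'$ on single edges. Run the algorithm on this problem with parameters $\varepsilon'$ and $d$. If it returns $B$, output $F\cup B$.

Any such output is an $\varepsilon$-solution. The active budgets hold by the stopping rule, and the other budgets hold by (6.5). An inactive demand already has $f_j(F)>1-\varepsilon$. An active demand has

$$f_j(F\cup B)\ge f_j(F)+(\alpha-\varepsilon')r_j\ge(\alpha-\varepsilon')(1-\varepsilon')\ge\alpha-\varepsilon,$$

where $\alpha=1$ in the linear case and $\alpha=1/2$ in the submodular case.

It remains to exhibit an $F$ for which the algorithm succeeds. Let $C$ be a solution, and start with $F=\emptyset$. As long as some demand has $f_j(F)<1$ and $f_j(F+e)-f_j(F)>\sigma$ for some $e\in C-F$, add this $e$ to $F$. Each demand causes at most $\lceil1/\sigma\rceil$ additions, so the final $F$ is among those enumerated.

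All edges of $C-F$ satisfy (6.6). Since $f_j(C-F)\le r_j$ for every budget, at most $d/\delta'$ of them violate (6.5). Put $C'=(C-F)\cap E_F$. For each active demand, submodularity gives

$$f_j(F\cup C')\ge f_j(C)-\frac{d\sigma}{\delta'}\ge1-\varepsilon'.$$

Thus $C'$ is a solution of the residual problem, and Theorem 6.1 applies. The time bound follows from $d\lceil1/\sigma\rceil=O(d^2\varepsilon^{-5}\log2d)$. Q.E.D.

**Corollary 6.3 :** Fix $\varepsilon>0$ and the number of budgets. Over the independent matchings which respect the budgets, a nonnegative linear function can be maximized within the ratio $1-\varepsilon$ in deterministic polynomial time. For a monotone submodular function vanishing on $\emptyset$, the same holds with the ratio $1/2-\varepsilon$.

(Proof) Let $f$ be the objective. Let $v_0$ be its largest value on a single edge which is an independent matching and respects the budgets. If there is no such edge, or if $v_0=0$, the empty matching is optimal. Otherwise the optimum lies in $[v_0,nv_0]$.

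For each number $v=v_0(1+\varepsilon/2)^i$ in this interval, apply Theorem 6.2 with accuracy $\varepsilon/2$ and the additional demand $f/v$. Keep the best output. One of these numbers is at most the optimum and at least $(1+\varepsilon/2)^{-1}$ times the optimum, which gives the stated ratios. Q.E.D.

**Remark 1 :** Take one budget $w(B)\le W$, with $w\ge0$, and one demand $|B|\ge r$. Whenever an independent matching of cardinality $r$ and weight at most $W$ exists, Theorem 6.2 finds one of cardinality at least $(1-\varepsilon)r$ and weight at most $W$. This is an approximate non-bipartite version of the problem in [6]. By [9,13], some loss is unavoidable for a polynomial-time oracle algorithm.

**Remark 2 :** Theorem 6.1 covers upper and lower quotas on any $d$ edge sets, which may overlap, provided that each quota is at least $1/\delta=O(\varepsilon^{-4}\log2d)$. Some such restriction is necessary for unbounded $d$ unless $\mathrm P=\mathrm{NP}$, because upper quotas of $1$ on pairs of edges express the stable set problem.

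**Remark 3 :** The constants are large, and we do not claim that the running times or the ratio $1/2$ are best possible. For one linear objective and no side constraints, the scheme of [8] has the smaller exponent $O(1/\varepsilon)$, which is optimal in the oracle model. We do not know whether $k=O(1/\eta)$ suffices in Theorem 5.1. If it does, Theorem 6.1 attains that exponent as well.
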